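# The Horizon of Perfect Concealment in Online Social Media Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huleihel and Refael model a social media audit as a tolerant test of the average, over users, of the distance between a filtered and a reference Markov chain. We ask whether a platform can violate this regulation and leave no statistical trace, however many users are audited. For $n$ contents with stationary probabilities at least $\rho\le 1/(2n)$, the threshold is $\Theta(n^{3/4}/\sqrt\rho)$ observed items per user. Below it, an almost perfectly compliant platform and an almost maximally violating one generate feeds with exactly the same law. Above it, a large enough population can be audited. The threshold is $n^{5/4}$ when $\rho\asymp1/n$, and it is smaller than the time needed to see a rare content once when $\rho\ll n^{-3/2}$. For fixed tolerances, we also determine the optimal number of items per user for every population size, up to constant factors. In particular, $n^{\sqrt n}$ users save only a constant factor over one user.

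## 1 Introduction

A regulator of a social media platform can usually reach many accounts, but sees little of each. Retention limits and privacy rules restrict the record kept on one person, and the filtering algorithm changes over time. It is tempting to compensate by auditing more people.

The framework of Huleihel and Refael [HR22] invites this approach. Each user has a reference Markov chain and a filtered one, and the regulated quantity is the *average* over users of the *largest* row distance between the two. An average can often be estimated when none of its terms can. On the other hand, the platform may manipulate different users at different contents, and may arrange for the evidence from different users to cancel.

This raises a question that comes before sample complexity: *how many items can a violating platform show to every user while the law of the feeds remains identical to that of a compliant platform?* Below this number, no enlargement of the audit has any effect. We determine it up to a constant factor.

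### 1.1 Related Work

Feed audits were formalized in [CS21, CMS23]. The Markov model and the average objective come from [HR22]. Three lines of statistical work bear on our question.

1. *A single user.* Estimating the $\ell_1$ distance between distributions on $[n]$ to constant accuracy takes $\Theta(n/\log n)$ samples [VV11, JHW18]; see [CJKL22] for general tolerances. Methods for chains under the maximum row distance collect enough samples from every row [WK19, CDL21]. In our setting this costs order $n/(\rho\log n)$ items.
2. *Collections of distributions.* Non-tolerant tests can succeed with very few samples per source [LRR11, GPSV23].
3. *Mixtures and populations.* Short samples need not identify a mixture [RSS14]. For $U$ coins tossed $t$ times each, the law of the biases can be learned at rates $1/t$ and $1/\sqrt{t\log U}$ in the respective regimes [TKV17, VKVK19]. This is the one-dimensional precedent for our tradeoff.

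For fixed tolerances, the procedure of [HR22] requires every user to visit every state $\Omega(n)$ times. Its soundness proof passes from a large average of maxima to one state with a large average distance. That step fails when users are manipulated at different states, and we do not use it.

The closest mathematics comes from approximate degree, which is dual to exact indistinguishability [BIVW16]. Sherstov [She18] approximates the surjectivity of $N$ items onto $r$ values in degree $O(\sqrt N r^{1/4})$. Bun, Kothari and Thaler [BKT18] match this up to logarithms for $N\asymp r$, and prove a bound of $\tilde\Omega(\sqrt n)$ for distance from uniformity. Our threshold has Sherstov's form, with $N=n/\rho$ and $r=n$. We borrow his plan of expanding an outer polynomial and treating each term separately. From [Špa08, BKT18] we borrow the plan of composing dual witnesses with decaying tails and then correcting them. Those papers do not treat conditional distributions with unknown weights, dependent observations, or finite populations.

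### 1.2 Main Contributions

#### 1.2.1 Conceptual Contributions

**A horizon for concealment.** Perfect concealment is possible up to order $n^{3/4}/\sqrt\rho$ items per user, even when the reference is known and uniform and the filtered chains mix in two steps. For rapidly mixing chains it is impossible beyond this order, whether the data form one long trajectory or many short ones (Theorem 5).

**The value of additional users.** The optimal budget stays at its single-user order until the population is exponential in $\sqrt n\log n$. It then decreases like $1/\log U$ until it reaches the horizon (Theorem 6).

#### 1.2.2 Technical Contributions

Our bounds lose no logarithmic factor in $n$, $\rho$ or $U$. The upper bound uses signed estimators to simulate a noisy reading of a few entries of an unknown transition matrix. Their magnitude is bounded uniformly over the matrix, so no preliminary classification of rare states is needed. A second signed construction extracts independent transitions from trajectories, with exponentially small error and constant overhead. The lower bound uses one explicit pair of moment-matched laws at two scales, followed by a polarization step that turns approximate equality of laws into exact equality.

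### 1.3 Notations

For a matrix $A$ with rows $A_i$, let $\|A\|_\infty=\max_i\|A_i\|_1$. The matrix $J$ has all entries equal to $1/n$. A chain has minimum stationary probability $\pi_\star$ and mixing time $t_{\rm mix}$, taken at total variation $1/4$. The *weight* of a polynomial is the sum of the absolute values of its coefficients, and $\operatorname{sinc}z=(\sin z)/z$.

Constants $c,C$ and implied constants may depend on the fixed accuracy parameters, but never on $n,\rho,U,M,T$. The constant in $O(\eta)$ is absolute. Throughout, $n$ exceeds a constant depending on the accuracy parameters.

## 2 Framework: Setup and Goal

### 2.1 The setup

Fix $0<\rho\le1/(2n)$. User $u\in[U]$ has a reference chain $P_u$ and a filtered chain $Q_u$. Both are irreducible on $[n]$ with $\pi_\star\ge\rho$. The auditor sees $M$ trajectories of length $T$ from each chain, and all trajectories are independent. The initial laws are not specified in [HR22]; we take them to be stationary. We call $MT$ the *budget* per user.

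### 2.2 Auditor's goal

The regulated quantity is
$$V=\frac1U\sum_{u=1}^U\|P_u-Q_u\|_\infty\in[0,2].$$

**Problem 1** (Auditing [HR22]). Fix $0<\varepsilon_1<\varepsilon_2<2$. An *audit* outputs YES if $V\le\varepsilon_1$ and NO if $V\ge\varepsilon_2$, in each case with probability at least $2/3$.

### 2.3 Auxiliary definitions and lemmas

**Definition 1** (Concealment). Two finitely supported priors $\Pi_0,\Pi_1$ on row-stochastic matrices are *$\gamma$-separated* if
$$\mathbb E_{\Pi_0}\|Q-J\|_\infty\le\gamma,\qquad \mathbb E_{\Pi_1}\|Q-J\|_\infty\ge2-\gamma .$$
An observation model has *concealment horizon* $\Theta(h)$ if both of the following hold.

- For every $\gamma>0$, some $\gamma$-separated pair gives a user's data the same law at budgets up to $ch$.
- At budget $Ch$, an audit exists for all sufficiently large $U$.

**Lemma 2.** For sufficiently small $\gamma=\gamma(\varepsilon_1,\varepsilon_2)$, the following hold.

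(a) If a $\gamma$-separated pair gives one-user laws within $1/(10U)$ in $\ell_1$, then no audit of $U$ users exists.

(b) An estimator of $V$ with mean absolute error at most $2\gamma$ yields an audit. In particular, suppose a statistic $Z$ of one user's data always satisfies $|Z|\le D$ and $|\mathbb EZ-\|P-Q\|_\infty|\le\gamma$. Then an audit exists for $U\ge D^2/\gamma^2$.

## 3 Main Results

### 3.1 Warm up: Independent transitions

All our audits at the horizon are built on one statistic. It needs fewer samples when it is allowed to be larger.

**Theorem 3** (A statistic with small bias). Fix $\gamma>0$. Let $1\le r\le n$, $0<\rho\le1/r$, and $\log n\le L\le (n/\rho)^{1/2}r^{-1/4}$. Let $P,Q$ be unknown $r\times n$ row-stochastic matrices, and let $w,w'$ be unknown distributions on $[r]$ with entries at least $\rho$. There is a function $Z$ of $O(n/(\rho L))$ independent samples from each of
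$$F(i,j)=w_iP(i,j),\qquad F'(i,j)=w'_iQ(i,j)$$
such that
$$|\mathbb EZ-\|P-Q\|_\infty|\le\gamma,\qquad |Z|\le e^{CL\sqrt r}.$$

We first settle two simpler observation models.

**Theorem 4** (Horizons with direct sampling).

(a) Suppose each user has two distributions on $[n]$, viewed as $1\times n$ matrices, and the budget counts i.i.d. samples, as in [HR22, Problem 2]. The concealment horizon is $\Theta(\sqrt n)$.

(b) Suppose each user has two arbitrary $n\times n$ stochastic matrices, and the budget counts samples from adaptively chosen rows. The concealment horizon is $\Theta(n)$.

Part (a) is the sampling counterpart, without logarithms, of the bound for distance from uniformity in [BKT18].

### 3.2 Filtered vs. reference auditing

We return to the model of Section 2.1, where the auditor cannot choose states. Put
$$H=n^{3/4}/\sqrt\rho .$$

**Theorem 5** (Concealment horizon).

(a) For every $\gamma>0$ there is a $\gamma$-separated pair, supported on chains with $\pi_\star\ge\rho$ and $t_{\rm mix}\le2$, under which a user's feeds have exactly the same law whenever $MT\le cH$. Consequently, at budgets up to a small multiple of $H$, no audit exists for any $U$.

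(b) Let $T\ge2$ and $U\ge e^{CH}$. An audit exists if $M\ge CH$. If all chains have $t_{\rm mix}\le\tau$, an audit also exists whenever $MT\ge C\tau H$.

At budget $O(H)$, a state of stationary probability $\rho$ appears in a given user's feeds with probability $O(n^{3/4}\sqrt\rho)$. This tends to zero when $\rho=o(n^{-3/2})$, yet the audit measures a maximum that includes the row of that state. Covering the state space is therefore unnecessary.

**Theorem 6** (Every population size). Let $N^\star(U)$ be the least budget $MT$ for which an audit of $U$ users exists. Uniformly over $U\ge1$ and $\rho\le1/(2n)$,
$$N^\star(U)=\Theta\!\left(\frac{n}{\rho\,\big(\log n+n^{-1/2}\log U\big)}+\frac{n^{3/4}}{\sqrt\rho}\right).$$
The upper bound is attained with $T=2$.

For $\rho=1/(2n)$, the three regimes are as follows.

| Population | Order of the optimal budget |
|---|---|
| $\log U\le\sqrt n\log n$ | $n^2/\log n$ |
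| $\sqrt n\log n\le\log U\le n^{5/4}$ | $n^{5/2}/\log U$ |
| $\log U\ge n^{5/4}$ | $n^{5/4}$ |

**Remark 7** (Zero tolerance). Concealment requires $\varepsilon_1>0$. In the notation of Theorem 3,
$$\sum_{i,j}\big(w_i'F(i,j)-w_iF'(i,j)\big)^2$$
vanishes if $P=Q$ and is at least $\rho^4\|P-Q\|_\infty^2/n$. It is quadratic in each of $F$ and $F'$, so it has an unbiased estimator with $M=T=2$. When $\varepsilon_1=0$, a constant budget therefore suffices for large $U$.

### 3.3 Counterfactual regulation

The counterfactual objective of [HR22] averages $\|Q_u-Q_v\|_\infty$ over a set of pairs of users.

**Corollary 8.** If the pairs are the edges of a regular bipartite graph with $U$ users on each side, then Theorems 5 and 6 hold for the counterfactual objective.

## 4 Proofs

Throughout this section, $\eta\in(0,1/100)$ is a constant that is small in terms of $\gamma$.

### 4.1 Proof of Theorem 3

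#### 4.1.1 Auxiliary Results

The first lemma is a polynomial form of the search algorithm of Høyer, Mosca and de Wolf [HMW03].

**Lemma 9.** There is a polynomial $R$ of degree $O(\sqrt r)$ and weight $e^{O(\sqrt r)}$ such that $|R(z)-\max_iz_i|\le\eta$ on $[0,1]^r$.

**Proof.** Fix $0\le a<b\le1$. A binomial tail probability gives a polynomial $A_k:[0,1]\to[0,1]$ of degree $O(k)$ and weight $e^{O(k)}$ that is at most $100^{-k}$ on $[0,a]$ and at least $1-100^{-k}$ on $[b,1]$. Up to level $k_0=1+\lceil\log_9r\rceil$, define
$$y_{i,1}=\frac{A_1(z_i)}r,\qquad Y_k=\sum_iy_{i,k},\qquad y_{i,k+1}=y_{i,k}(3-4Y_k)^2A_{k+1}(z_i).$$
Since $Y(3-4Y)^2\le1$ on $[0,1]$, every $Y_k$ lies in $[0,1]$.

If $\max_i z_i\le a$, then $Y_k\le100^{-k}$. If some $z_i\ge b$, then $\sum_{k\le k_0}Y_k\ge1/10$. Otherwise we would have the contradiction
$$y_{i,k_0}\ge\frac{9^{k_0-1}}r\Big(1-\frac83\sum_kY_k-\frac1{99}\Big)>\frac1{10}.$$
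Thus $1-\prod_{k\le k_0}(1-Y_k)$ always lies in $[0,1]$, is at most $1/99$ in the first case, and exceeds $0.09$ in the second.

Composing with a fixed binomial tail makes the values in these two cases $\eta/2$-close to $0$ and $1$. Let $R$ be the average of the resulting polynomials over $(a,b)=((s-1)/m,s/m)$, $s\in[m]$, where $m=\lceil2/\eta\rceil$. Its error is at most $\eta/2+1/m\le\eta$.

The degree at level $k$ satisfies $d_{k+1}\le3d_k+O(k)$, and so does $\log(1+\sum_i\operatorname{weight}(y_{i,k}))$. Both are therefore $O(3^k)$, and $\sum_{k\le k_0}3^k=O(\sqrt r)$. ∎

The next lemma is a Poisson analogue of the Bernstein coefficient bound in [VKVK19].

**Lemma 10.** Let $h$ be entire on $\mathbb C^k$, real on $\mathbb R^k$, and even in each variable. Suppose $|h(z)|\le\exp(\sqrt L\sum_j|\operatorname{Im}z_j|)$. Define $\hat h$ by
$$e^{\sum_j a_j}\,h(\sqrt{a_1},\dots,\sqrt{a_k})=\sum_{y\in\mathbb Z_{\ge0}^k}\hat h(y)\prod_j\frac{a_j^{y_j}}{y_j!}.\tag{1}$$
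Then $|\hat h|\le(Ce^{L/4})^k$. For independent $Y_j\sim{\rm Poi}(\lambda_j)$, we have $\mathbb E\hat h(Y)=h(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})$.

**Proof.** By evenness, the left side of (1) is entire. Setting $a=\lambda$ gives the expectation.

For the bound, apply Cauchy's formula on the circles $|a_j|=y_j$, setting $a_j=0$ if $y_j=0$. A coordinate with $y_j=y\ge1$ contributes the factor
$$\frac{y!}{y^y}\int_{-\pi}^{\pi}e^{y\cos\theta+\sqrt{Ly}\,|\sin(\theta/2)|}\frac{d\theta}{2\pi}
\le e^{L/4}\,\frac{y!\,e^y}{y^y}\int_{-\pi}^\pi e^{-y\sin^2(\theta/2)}\frac{d\theta}{2\pi}\le Ce^{L/4}.$$
Here we used $\cos\theta=1-2\sin^2(\theta/2)$, the inequality $\sqrt{Ly}\,s-ys^2\le L/4$, and Stirling's formula. ∎

#### 4.1.2 Proof of Theorem 3

Take $R$ from Lemma 9, with degree $d=O(\sqrt r)$. For a large constant $C_1$, put
$$N=\frac{C_1n}{\rho L},\qquad\lambda_{ij}=NF(i,j),\qquad\lambda_{i0}=Nw_i .$$
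Then $L\lambda_{i0}\ge C_1n$ and $N\ge L\sqrt r$. We define a quantity close to $\|P-Q\|_\infty$, and then estimate it without bias.

**A smoothed target.** Let $\kappa$ be the probability density proportional to $\operatorname{sinc}^{10}(t/10)$. It is even and entire, and
$$|\kappa(t+iy)|\le Ce^{|y|}(1+|t|)^{-10}.\tag{2}$$
For independent $\xi_{ij}\sim\kappa$, where $i\in[r]$ and $0\le j\le n$, set
$$v_{ij}=\big|\sqrt{\lambda_{ij}}+\xi_{ij}/\sqrt L\big|,\qquad\tilde P(i,j)=(v_{ij}/v_{i0})^2\quad(j\ge1).$$
Define $\tilde Q$ from $F'$ in the same way, with independent noise. With $\chi(t)=1-\operatorname{sinc}^2(t\sqrt L/(2d))$, let
$$g_{ij}=\Big(1-\frac{\tilde Q(i,j)}{\tilde P(i,j)}\Big)_+,\qquad z_i=\chi\big(\sqrt{\lambda_{i0}}\big)\sum_{j=1}^nP(i,j)\,g_{ij}.$$
Almost surely, $z\in[0,1]^r$.

Since $\mathbb E\xi^8<\infty$, a fourth-moment bound and a union bound show that, with probability $1-O(1/n)$, every row of both matrices satisfies $\sum_{j=0}^n\xi_{ij}^2\le C_2n$. Put $\alpha=\sqrt{C_2/C_1}$. On this event, $(v_{ij}/\sqrt{\lambda_{i0}})_{j\ge1}$ is within $\alpha$ of $\sqrt{P_i}$ in $\ell_2$, and $v_{i0}/\sqrt{\lambda_{i0}}$ is within $\alpha$ of $1$. Hence
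$$\big\|\sqrt{\tilde P_i}-\sqrt{P_i}\big\|_2\le\frac{2\alpha}{1-\alpha}.$$

For large $C_1$, Cauchy–Schwarz now gives $\|\tilde P_i-P_i\|_1\le\eta$, and likewise for $Q$. Also $\chi(\sqrt{\lambda_{i0}})\ge1-4d^2/(C_1n)\ge1-\eta$. Because $\tilde P(i,j)g_{ij}=(\tilde P(i,j)-\tilde Q(i,j))_+$, we obtain $|z_i-\frac12\|P_i-Q_i\|_1|\le4\eta$ for all $i$. Off the event we still have $|R(z)|\le2$. Therefore
$$\big|\,2\,\mathbb E_\xi R(z)-\|P-Q\|_\infty\big|\le10\eta+o(1).\tag{3}$$

**Unbiased estimation.** Expanding $R$ expresses $\mathbb E_\xi R(z)$ as a linear combination of terms
$$\Big(\mathbb E_\xi\prod_{t=1}^kg_{i_tj_t}\Big)\cdot\prod_{t=1}^k\chi\big(\sqrt{\lambda_{i_t0}}\big)P(i_t,j_t),\qquad k\le d.\tag{4}$$
The coefficients are known, and their absolute values sum to at most $n^de^{O(\sqrt r)}$. Take five independent batches of ${\rm Poi}(N)$ samples, three from $F$ and two from $F'$.

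The first factor of (4) depends on $m\le4d$ of the cell and row means. As a function of their square roots $\zeta_1,\dots,\zeta_m$, it equals
$$\int g(|x_1|,\dots,|x_m|)\prod_{s=1}^m\sqrt L\,\kappa\big(\sqrt L(x_s-\zeta_s)\big)\,dx$$
for a known function $0\le g\le1$. By (2), this is $C^m$ times a function satisfying the hypotheses of Lemma 10. For each of $F$ and $F'$, take cell counts from one batch and row counts from another. These counts are independent Poisson variables with the required means. We obtain an unbiased estimator of the first factor, bounded by $e^{O(Ld)}$.

For the second factor, use the fifth batch, in which different rows are independent. Suppose row $i$ occurs $m\le d$ times in (4), with columns $j'_1,\dots,j'_m$. Lemma 10 applies to $2^{-m}\chi^m$. The function $a\mapsto\chi(\sqrt a)^m$ vanishes to order $m$ at zero, so (1) gives $\widehat{\chi^m}(y)=0$ for $y<m$. If $Y_i$ is the number of samples in row $i$, it follows that
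$$\widehat{\chi^m}(Y_i)\cdot\mathbf 1\{\text{the first }m\text{ samples in row }i\text{ have columns }j'_1,\dots,j'_m\}$$
has mean $\chi(\sqrt{\lambda_{i0}})^m\prod_sP(i,j'_s)$. The product of these estimators over the rows in (4) is unbiased for the second factor and is bounded by $e^{O(Ld)}$.

Multiply the two independent estimators and sum over the terms. Since $L\ge\log n$, this gives an unbiased estimator of $2\mathbb E_\xi R(z)$ bounded by $e^{CL\sqrt r}\le e^{CN}$.

**Fixed sample size.** Output zero if any batch size exceeds $C_3N$. For $C_3\ge e^2$, this has probability at most $5e^{-C_3N}$. For large $C_3$ the mean therefore changes by $o(1)$. Averaging over the batch sizes gives a deterministic function of $O(N)$ samples, and (3) completes the proof. ∎

### 4.2 Proof of Theorem 4

#### 4.2.1 Auxiliary Results

The following construction modifies Špalek's dual polynomial for OR [Špa08]. Additional nodes control the mean and the fourth moment.

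**Lemma 11.** There are constants $B\in\mathbb N$ and $C$, depending on $\eta$, with the following property. For every integer $L\ge3$, there are distributions $\nu_0^L,\nu_1^L$ on $\{0,\dots,BL^2\}$ whose first $L$ moments agree, whose common mean lies in $[1,1+\eta]$, and which satisfy
$$\nu_0^L(0)=0,\qquad\nu_1^L(0)\ge1-\eta,\qquad\mathbb E_{\nu_h^L}\big[x^4e^{x/(2BL)}\big]\le C\quad(h=0,1).$$

**Proof.** Let $\Sigma=\{1,4,\dots,L^2\}\cup\{2,3,5\}$ and $\psi(y)=\prod_{s\in\Sigma}(1-y/s)$. For $k\le L$,
$$\prod_{j\le L,\,j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(L-k)!\,(L+k)!}{2\,L!^2}\ge\frac12e^{k^2/(2L)}.$$
At $s=k^2$, the three additional factors of $\psi$ contribute at least $cs^3$. Hence
$$|\psi'(s)|\ge cs^2e^{s/(2L)}$$
with $c$ absolute. The same bound holds for $s\in\{2,3,5\}$, because then $\prod_{j\le L}|1-s/j^2|\ge|\operatorname{sinc}(\pi\sqrt s)|>0$. Also, $1-3y\le\psi(y)\le1$ on $[0,1]$.

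Let $A=\lceil2/\eta\rceil$ and $B\ge6A$, and put
$$\phi(x)=x(x-1)(1-x/A)\,\psi(x/B).$$
Give each root $x$ of $\phi$ the signed mass $\omega(x)=1/\phi'(x)$. By Lagrange interpolation, $\omega$ annihilates all polynomials of degree at most $L$. Its values satisfy
$$\omega(0)=-1,\qquad\omega(1)=\frac A{(A-1)\psi(1/B)},\qquad\omega(A)=\frac{-1}{(A-1)\psi(A/B)},$$
$$|\omega(Bs)|\le\frac{4A}{cB^2s^5}\,e^{-s/(2L)}\qquad(s\in\Sigma).$$

The positive and negative parts of $\omega$ have equal mass. Let $\nu_0^L$ and $\nu_1^L$ be their respective normalizations. The points $Bs$ contribute at most an absolute constant times $A/B$ to the mass and to the first moment. Thus, as $B\to\infty$, uniformly in $L$, the mean of $\nu_0^L$ tends to $1$ and $\nu_1^L(0)$ tends to $1-1/A$. Fix $B$ large. The mean is at least $1$ because $\nu_0^L(0)=0$. The last assertion follows from $\sum_{s\in\Sigma}1/s<3$. ∎

The next lemma is a quantitative form of the signed de Finetti representation [KS06]. For priors $\Pi_0,\Pi_1$ on distributions $G$ over a finite set, write
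$$\delta_K=\big\|\mathbb E_{\Pi_0}G^{\otimes K}-\mathbb E_{\Pi_1}G^{\otimes K}\big\|_1.$$

**Lemma 12** (Exact correction). Finitely supported priors $\Pi_0,\Pi_1$ can each be changed by at most $(2e)^K\delta_K$ in total variation so that they remain finitely supported and $\delta_K$ becomes zero.

**Proof.** Let $e_a$ be the point mass at $a$. By inclusion–exclusion, the symmetrization of $e_{a_1}\otimes\dots\otimes e_{a_K}$ equals
$$\frac1{K!}\sum_{\emptyset\ne I\subseteq[K]}(-1)^{K-|I|}\,|I|^K\Big(\frac1{|I|}\sum_{t\in I}e_{a_t}\Big)^{\otimes K}.$$
The absolute coefficients sum to at most $2^KK^K/K!\le(2e)^K$.

The difference defining $\delta_K$ is symmetric. It therefore equals $\int G^{\otimes K}\,d\sigma(G)$ for a finitely supported signed measure $\sigma$ with $\|\sigma\|_1\le(2e)^K\delta_K$. Comparing total masses shows that $\sigma$ has mass zero. Normalize $\Pi_0+\sigma_-$ and $\Pi_1+\sigma_+$, which have the same total mass. ∎

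We use Lemma 11 through three constructions, always with $\ell\asymp n$ and $L\ge2\log n$.

**Random rows.** A *good* row consists of $\ell$ independent draws from $\nu_0^L$, and a *bad* row of $\ell$ independent draws from $\nu_1^L$. All entries of a good row are at least $1$. Call a row *typical* if its sum lies in $[\ell/2,(1+2\eta)\ell]$ and, in the bad case, at least $(1-2\eta)\ell$ of its entries vanish. By the fourth-moment bound, a row is typical with probability $1-O(n^{-2})$.

Replace each entry $x$ by an independent Poisson count of mean $\lambda=x/(40BL)$. Let $\mu_0$ and $\mu_1$ be the laws of the count vector of a good and a bad row. Lemma 11 gives $\mathbb Ee^{x/(2BL)}\le1+C/(2BL)\le2$, so $\mathbb E\lambda^s/s!\le2\cdot20^{-s}$. Expanding the Poisson probabilities in powers of $\lambda$ gives
$$\|\mu_1-\mu_0\|_1\le\ell\sum_{s>L}\frac{2^s}{s!}\,\big|\mathbb E_1\lambda^s-\mathbb E_0\lambda^s\big|\le\ell\,10^{-L}.\tag{5}$$

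**Random sets of bad rows.** For $r\asymp n$, let $d=\lfloor\sqrt{r/B}\rfloor$. Under hypothesis $h\in\{0,1\}$, draw $t\sim\nu^d_{1-h}$ and then a uniform $t$-subset $I\subseteq[r]$. Under $h=0$ it is empty with probability at least $1-\eta$. Under $h=1$ it is never empty. Given $t$, the probability that $A\subseteq I$ is a polynomial in $t$ of degree $|A|$. By inclusion–exclusion,
$$I\cap A\text{ has the same law under both hypotheses whenever }|A|\le d.\tag{6}$$

**Normalization.** Let $x$ be a nonnegative array with sum $|x|$, and let $S>0$. Let $G_x$ be the distribution on the cells of $x$ and one additional symbol $\perp$ with masses $(x,S)/(|x|+S)$.

Add to the Poisson counts an independent count for $\perp$ with mean $\Lambda=S/(40BL)$. Listing all counted symbols in random order gives i.i.d. samples from $G_x$. Their number is Poisson with mean at least $\Lambda$, so it falls below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. Thus, for any two priors on $x$,
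$$\delta_K\le(\ell_1\text{ distance between the laws of the counts})+4e^{-\Lambda/8}\qquad(K\le\Lambda/2).\tag{7}$$

#### 4.2.2 Proof of Theorem 4

(a) Take one row with $\ell=n-1$, $S=\eta\ell$ and $L=\lceil\sqrt n\rceil$. For a typical good row, $G_x$ is within $O(\eta)$ of uniform. For a typical bad row, the distance is $2-O(\eta)$. By (5) and (7), $\delta_K\le e^{-c\sqrt n}$ for $K\le\Lambda/2$. Apply Lemma 12 with $K=\lfloor c'\sqrt n\rfloor$ and $c'$ small. The corrected priors give the same law to $K$ samples, and each distance statement still holds with probability $1-O(n^{-2})$.

For the upper bound, apply Theorem 3 with $r=\rho=1$ and $L=\sqrt n$, followed by Lemma 2.

(b) Draw $I\subseteq[n]$ as above. Draw the rows of $Q$ independently from the corrected priors of part (a), using the bad prior exactly on $I$. By a union bound over the rows, the two resulting priors are $O(\eta)$-separated.

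The probability of a transcript of at most $Kd$ samples is a factor determined by the auditor, times a monomial in the entries of $Q$. At most $d$ rows have degree exceeding $K$ in this monomial. Every other row contributes the same expectation whether it is good or bad. By (6), the transcript has the same probability under both hypotheses. Finally, $Kd\asymp n$.

For the upper bound, the mean of the statistic in part (a) is a polynomial of degree $O(\sqrt n)$ in two distributions $p,q$. After an affine adjustment, it gives a polynomial $f(p,q)\in[0,1]$ within $\eta$ of $\frac12\|p-q\|_1$. Then
$$2R\big(f(P_1,Q_1),\dots,f(P_n,Q_n)\big)$$
has degree $O(n)$ and is within $4\eta$ of $\|P-Q\|_\infty$. Choose one of its monomials uniformly at random and sample the corresponding rows. The indicator that the prescribed columns appear, suitably scaled, is a bounded unbiased estimator of this polynomial. Lemma 2 applies. ∎

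### 4.3 Proof of Theorem 5

#### 4.3.1 Proof of part (a)

**A family of chains.** Let $r=\lfloor\eta^2n\rfloor$, $\mathcal S=[n]\setminus[r]$ and $\ell=n-r$. For any distribution $G$ on $([r]\times\mathcal S)\cup\{\perp\}$, put
$$F(i,j)=\frac\rho\ell+\eta\,G(i,j),\qquad w_i=\sum_jF(i,j),\qquad W=\sum_iw_i\le2\eta,\qquad F(\perp)=1-W.$$
For $i\in[r]$ and $j\in\mathcal S$, define
$$Q_G(v,i)=w_i,\qquad Q_G(v,j)=\begin{cases}(1-W)\,F(v,j)/w_v,&v\in[r],\\(1-W)/\ell,&v\in\mathcal S.\end{cases}$$
All entries are positive and all rows of $Q_G^2$ agree, so $t_{\rm mix}\le2$. Moreover, $\pi(i)=w_i\ge\rho$ and $\pi(j)\ge(1-W)^2/\ell\ge\rho$.

A stationary trajectory of length $T$ can be generated from $T+1$ samples of $G$, without knowing $G$. First, each sample of $G$ yields a sample of $F$: keep it with probability $\eta$, replace it by a uniform cell with probability $r\rho$, and otherwise output $\perp$. Given independent $\omega_0,\dots,\omega_T\sim F$, define $X_t$ for $t\ge1$ as follows.

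- If $\omega_t=(i,j)$, set $X_t=i$.
- If $\omega_t=\perp$ and $\omega_{t-1}=(i,j)$, set $X_t=j$.
- If both equal $\perp$, choose $X_t$ uniformly from $\mathcal S$.

The second coordinate of $\omega_t$ is unused before time $t+1$. Hence $X$ is a stationary Markov chain with matrix $Q_G$. It therefore suffices to compare the laws of $2MT$ samples from $G$.

**The priors.** Draw $I\subseteq[r]$ as in Section 4.2.1. Then draw an $r\times\ell$ array $x$ whose rows are independent, bad on $I$ and good elsewhere. Take $G=G_x$ with $S=\eta^2\ell/\rho$, so that $\Lambda\asymp n/(\rho L)$.

With probability $1-O(1/n)$ all rows are typical, and then $|x|\le2r\ell\le S$. In that case $F(i,j)$ is proportional to $x_{ij}+b$, where
$$b=\frac{\rho\,(|x|+S)}{\eta\ell}\le2\eta.$$
Good rows of $Q_G$, and rows indexed by $\mathcal S$, have all entries on $\mathcal S$ at least $(1-4\eta)/n$. They are thus within $O(\eta)$ of uniform. A bad row puts mass at most $4\eta$ on a set of $(1-2\eta)\ell$ or more states, so its distance from uniform is $2-O(\eta)$. The two priors on $Q_G$ are therefore $O(\eta)$-separated.

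**Their distance.** Given $I$, the law of the Poisson counts is
$$\sum_{A\subseteq I}(\mu_1-\mu_0)^{\otimes A}\otimes\mu_0^{\otimes([r]\setminus A)}.$$
By (6), the terms with $|A|\le d$ cancel between the two hypotheses. By (5) and $L\ge2\log n$, the remaining terms have total norm at most $\sum_{s>d}(n^210^{-L})^s\le e^{-Ld}$. Thus (7) gives
$$\delta_K\le e^{-cL\sqrt n}+4e^{-cn/(\rho L)}\qquad\text{for }K\le\frac{cn}{\rho L}.\tag{8}$$

Let $L_0=n^{1/4}/\sqrt\rho$, so that $L_0\sqrt n=n/(\rho L_0)=H$. With $L=\lceil L_0\rceil$, the right side of (8) is $e^{-\Omega(H)}$. Apply Lemma 12 with $K=\lfloor c'H\rfloor$ and $c'$ small. The priors change by $o(1)$, and the laws of $K$ samples become equal. Since $Q_G$ is admissible for *every* $G$, the corrected priors are also supported on admissible chains. Lemma 2(a) gives the last assertion. ∎

#### 4.3.2 Proof of part (b)

Theorem 3 with $r=n$ and $L=L_0$ gives a statistic $Z$ of $K=\Theta(H)$ independent stationary transitions from each chain. Its bias is at most $\gamma/2$, and $|Z|\le e^{C_4K}$. If $M\ge K$, use the first transition of each trajectory and apply Lemma 2.

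For long trajectories, spacing the transitions a few mixing times apart is not enough, because the remaining dependence is multiplied by $e^{C_4K}$. The next lemma cancels this dependence.

**Lemma 13** (Signed decoupling). Fix $0<\beta\le1/16$, and suppose $T\ge2$ and $MT\ge C_\beta\tau K$. There are at most $8^K$ tuples of $K$ positions in the data, with signs $\sigma_a$, having the following property. For every chain $P$ with $t_{\rm mix}\le\tau$, the laws $\mu_a$ of the transitions at these positions satisfy
$$\Big\|\sum_a\sigma_a\mu_a-F^{\otimes K}\Big\|_1\le(16\beta)^K,\qquad\text{where } F(i,j)=\pi_iP(i,j).$$

**Proof.** Let $s=1+\tau\lceil\log_2(1/\beta)\rceil$ and $b=\lfloor(T-2)/(2s)\rfloor$. Call the transition starting at time $1+qs$ *slot* $q$. Every trajectory contains slots $0,\dots,2b$, and $b+1\ge T/(4s)$.

Let $\Gamma$ be the kernel on transitions with all rows equal to $F$. It is realized by moving to slot $0$ of a fresh trajectory. For $1\le q\le b$, let $\Gamma_q$ be the kernel of advancing $q$ slots. The standard submultiplicativity bound for mixing gives $\|\Gamma_q-\Gamma\|_\infty\le2\beta^q$. Set $\Gamma_0=0$, $\Gamma_{b+1}=\Gamma$ and $D_q=\Gamma_q-\Gamma_{q-1}$. Then
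$$\Gamma=\sum_{q=1}^{b+1}D_q,\qquad\|D_q\|_\infty\le4\beta^{q-1}.$$

View $F^{\otimes K}$ as the path measure with initial law $F$ and $K-1$ kernels $\Gamma$. Expand it from left to right, keeping in each term a counter that starts at zero.

- If the counter is at most $b$, replace the next $\Gamma$ by $\sum_qD_q$. In term $q$, record $q$ and add $q$ to the counter.
- Otherwise keep $\Gamma$, record $q=1$, and reset the counter to zero.

Distinct terms have distinct records $(q_1,\dots,q_{K-1})$. A term with $\sum_tq_t=m$ has norm at most $4^K\beta^{m-K}$, and there are at most $2^m$ such terms. Discarding all terms with $m>2K$ therefore costs at most $(16\beta)^K$. At most $4^K$ terms remain. Each is a signed sum of at most $2^K$ path measures built from $\Gamma_1,\dots,\Gamma_b,\Gamma$.

It remains to check that each such path fits in the data. The current slot never exceeds the counter. An advance has length at most $b$ and occurs only when the counter is at most $b$, so no slot beyond $2b$ is used. Fresh trajectories are opened only at resets or when $q=b+1$, and each of these happens at most $2K/(b+1)$ times. The number of fresh trajectories after the first is thus at most $16sK/T$, which is less than $M$ for large $C_\beta$. ∎

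Apply Lemma 13 to both chains of a user. Evaluate $Z$ on every pair of tuples and sum with the product signs. The resulting statistic is bounded by $64^Ke^{C_4K}=e^{O(H)}$. Its mean differs from the mean of $Z$ under independent sampling by at most $3(16\beta)^Ke^{C_4K}$, which is $o(1)$ for a small constant $\beta$. Lemma 2 completes the proof. ∎

### 4.4 Proof of Theorem 6

**Lower bound.** Theorem 5 gives $N^\star(U)\ge cH$. Let $L=\lceil C(\log n+n^{-1/2}\log U)\rceil$, with $C$ large. If $L>L_0$, the first term of the claimed bound is $O(H)$ and we are done.

Otherwise $n/(\rho L)\ge L\sqrt n$. For the uncorrected priors, (8) then gives
$$\delta_K\le5e^{-cL\sqrt n}\le\frac1{10U}\qquad\text{for }K\le\frac{cn}{\rho L}.$$
Since $2MT$ samples generate a user's feeds, Lemma 2(a) yields $N^\star(U)=\Omega(n/(\rho L))$.

**Upper bound.** Take $T=2$ and $L=\min\{L_0,\;c\,n^{-1/2}\log U\}$, with $c$ small. If $L\ge\log n$, Theorem 3 gives a statistic bounded by $U^{1/4}$ that uses $M=O(n/(\rho L))$ transitions. This is the claimed order, and Lemma 2 applies.

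If $L<\log n$, then $\log U=O(\sqrt n\log n)$, and it suffices to achieve budget $O(n/(\rho\log n))$. We use the following theorem of Valiant and Valiant [VV11, VV17]. For fixed $\gamma>0$ and large $n$, the $\ell_1$ distance between two unknown distributions on $[n]$ can be estimated within $\gamma$ from $O(n/\log n)$ samples of each, with failure probability at most $n^{-2}$.

Take $M=\lceil Cn/(\rho\log n)\rceil$. By a Chernoff bound, every row of both chains of a given user receives the required number of samples with probability $1-o(1)$. Given the initial states, these samples are independent draws from the rows. Estimate each row distance, take the maximum, and clip it to $[0,2]$; output zero if samples are missing. The mean absolute error is at most $\gamma+o(1)$. The same holds for the average over users, and Lemma 2 applies. ∎

### 4.5 Proofs of Lemma 2 and Corollary 8

**Proof of Lemma 2.** (a) Set $P_u=J$ and draw the $Q_u$ independently from $\Pi_h$. By Markov's inequality, $V>\varepsilon_1$ has probability at most $\gamma/\varepsilon_1$ under $h=0$. Likewise, $V<\varepsilon_2$ has probability at most $\gamma/(2-\varepsilon_2)$ under $h=1$. Make both bounds at most $1/10$. An audit would then output YES with probability at least $0.6$ under $h=0$ and at most $0.4$ under $h=1$. This is impossible, because the two laws of the data are within $1/10$ in $\ell_1$.

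(b) Threshold the estimator at $(\varepsilon_1+\varepsilon_2)/2$ and apply Markov's inequality. For the second statement, the average of $Z$ over users has mean absolute error at most $\gamma+D/\sqrt U$. ∎

**Proof of Corollary 8.** For the lower bounds, give every user on one side the chain $J$. By regularity, the objective becomes $V$.

For the upper bounds, partition the edges into perfect matchings. Each of our estimators has mean absolute error at most $2\gamma$ on each matching. Its average over the matchings has the same guarantee for the counterfactual objective. ∎

## 5 Conclusion and Future Research

In the framework of [HR22], a positive tolerance lets a platform hide an almost maximal violation for order $n^{3/4}/\sqrt\rho$ items per user, with no change in the law of the data. This order is exact. Populations of realistic size do not even improve the order of the single-user budget. Our audits at the horizon use exponentially many users, so they mark the limit of concealment rather than offer a practical procedure.

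Several questions remain. Our constants depend on the tolerances, and Remark 7 shows that the horizon collapses at $\varepsilon_1=0$; the transition between these cases is open. For a single trajectory we determined the horizon when the mixing time is bounded, but not its optimal dependence on the mixing time, nor the intermediate regime of Theorem 6. Finally, Theorem 4(b) shows that an auditor who may choose states lowers the horizon to $\Theta(n)$. It would be useful to know how few such interventions achieve this.

## References

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[BKT18] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *STOC*, 2018. arXiv:1710.09079.

[CDL21] S. O. Chan, Q. Ding, and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

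[CJKL22] C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[CMS23] S. Cen, A. Madry, and D. Shah. A user-driven framework for regulating and auditing social media. arXiv:2304.10525.

[CS21] S. Cen and D. Shah. Regulating algorithmic filtering on social media. *NeurIPS*, 2021.

[GPSV23] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

[HMW03] P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.

[HR22] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. arXiv:2209.05550.

[JHW18] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

[KS06] G. J. Kerns and G. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 2006.

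[LRR11] R. Levi, D. Ron, and R. Rubinfeld. Testing properties of collections of distributions. *ICS*, 2011.

[RSS14] Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[She18] A. Sherstov. Algorithmic polynomials. *STOC*, 2018. arXiv:1801.04607.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[TKV17] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[VKVK19] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[VV11] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[VV17] G. Valiant and P. Valiant. Estimating the unseen: Improved estimators for entropy and other properties. *Journal of the ACM*, 2017.

[WK19] G. Wolfer and A. Kontorovich. Minimax learning of ergodic Markov chains. *ALT*, 2019.
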